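# Sharp limits to covariate selection in binomial mixtures of regressions with many components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hui, Warton and Foster [*Ann. Appl. Stat.* **9** (2015) 866–882] showed that a group penalty can remove the completely uninformative covariates from a finite mixture of regressions. Their theory takes the number of components $K$ to be fixed and known, with $p^4/n\to0$. We determine how far covariate selection can be extended in binomial logistic mixtures with $M\ge2$ trials. We assume that the linear predictors lie in $[-B,B]$, and that the covariates have a known distribution on a cube, with conditional densities bounded below. Let $\bar n=n/\log(4p)$, and let $B_M$ be the logit of the largest node of the $(\lfloor M/2\rfloor+1)$-point Gauss–Legendre rule on $[0,1]$. When $K$ is unrestricted, the smallest effect that can be selected reliably is of order $\bar n^{-1/4}$ if $B<B_M$, and of order $\bar n^{-1/6}$ if $B=B_M$. If $B>B_M$, it is $(\log\bar n)^{-\kappa+o(1)}$, and we identify the exponent $\kappa$. The last lower bound applies to every method and needs only $O(\log\bar n)$ components.

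## 1. Introduction

Finite mixture of regression (FMR) models describe a population whose members respond to the same covariates in different ways. A basic question, in ecology and elsewhere, is which covariates matter to any part of the population. This asks for much less than the parameters of each component, so one may hope to answer it even when the components are too numerous to estimate.

Hui, Warton and Foster (2015) formalized this question. They called a covariate *completely uninformative* if its coefficient is zero in every component, and distinguished *covariate selection*, which removes such covariates, from *coefficient selection*, which finds every zero. Their MIXGL2 and MIXGL1 penalties are consistent for these two tasks, respectively. Both results assume an identifiable model with a fixed, known number of components $K$, and $p^4/n\to0$.

In this article, we find the limits of covariate selection when those assumptions are removed. We study binomial logistic mixtures, the family used in their main simulation, with $M\ge2$ trials and linear predictors bounded by $B$. The covariates have a known distribution on a cube, with conditional densities bounded below.

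The answer changes at a threshold $B_M$ given by a zero of a Legendre polynomial. Below it, additional components cost nothing: effects of order $\{\log(4p)/n\}^{1/4}$ can be selected, whatever $K$ is. Above it, components can be arranged to cancel each other almost exactly, and with $K$ unrestricted the best rate is a power of a logarithm. Our main result determines that power. Its lower bound rests on a Harnack inequality for the dual of a moment problem.

Previous selection theory for FMR models keeps $K$ bounded [Khalili and Chen (2007), Städler, Bühlmann and van de Geer (2010), Khalili and Lin (2013)]. The closest recent work is Khalili et al. (2026), who allow $K$ to be overspecified. They fix $p$ and an upper bound on $K$, and assume strong identifiability, for which they use the binomial condition $M\ge3K-1$ [Do, Do and Nguyen (2022)]. Joshy et al. (2026) develop a sparse group penalty weighted by the mixing proportions. General mixing distributions are considered by Li, Zhang and Bing (2026) for estimation in logistic mixtures, and by Kania, Wasserman and Balakrishnan (2025) for binomial testing without covariates. The rate $n^{-1/4}$ is familiar from overfitted mixtures [Chen (1995)]. We know of no earlier work giving the threshold $B_M$ or minimax selection rates for these models with unrestricted $K$.

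## 2. Binomial mixture of regression models

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed, with conditional probabilities
$$
h(y\mid\mathbf x)=\sum_{k=1}^K\pi_k\,f\Big(y;\ \beta_{0k}+\sum_{l=1}^p x_l\beta_{kl}\Big),\qquad
f(y;\eta)=\binom My\sigma(\eta)^y\{1-\sigma(\eta)\}^{M-y},
$$
where $\sigma(\eta)=1/(1+e^{-\eta})$. We fix $M\ge2$, $B>0$ and $c_0>0$, write $m=\lfloor M/2\rfloor$, and assume the following.

- **(C1)** $|\beta_{0k}|+\sum_l|\beta_{kl}|\le B$ for every $k$.
- **(C2)** $\mathbf x\in[-1,1]^p$, and each $x_l$ has a conditional density $\nu_l(t\mid\mathbf x_{-l})\ge c_0$ on $[-1,1]$, given the other covariates.

Condition (C1) says that all linear predictors lie in $[-B,B]$ on the cube. Condition (C2) permits dependent covariates. Except in Section 4, their distribution is known, as in Candès et al. (2018). We assume neither identifiability nor separation of the components, and the mixing proportions may be arbitrarily small.

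**Definition 1.** The *effect* of covariate $l$ is $\delta_l=(\sum_k\pi_k\beta_{kl}^2)^{1/2}$. The *selection limit* $\delta^*$ is the infimum of those $\delta>0$ for which some procedure returns $\{l:\delta_l>0\}$ with probability at least $3/4$, in every model satisfying (C1) that has at most $K$ components and all $\delta_l\in\{0\}\cup[\delta,\infty)$.

We write $K=\infty$ when any number of components is allowed.

## 3. Limits to covariate selection

The expectations of functions of a binomial response form the space $\mathcal U$ of polynomials in $\sigma(\eta)$ of degree at most $M$. If some $\varphi\in\mathcal U$ is strictly convex on $[-B,B]$, then all components contribute curvature of the same sign, and they cannot cancel. The use of curvature to find relevant covariates appears in Li (1992), Sedghi, Janzamin and Anandkumar (2016) and Xu, Chen and Lafferty (2016).

For $\varphi=P(\sigma)$ and $u=\sigma(\eta)$, we have $\varphi''=u(1-u)\{u(1-u)P'(u)\}'$, which involves Legendre's operator. Hence
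$$
\{\varphi'':\varphi\in\mathcal U\}=\Big\{\sigma'\cdot q(\sigma):\ \deg q\le M,\ \int_0^1q(u)\,du=0\Big\},\tag{1}
$$
since the left side is contained in the right and both have dimension $M$. The range over which convexity is possible is therefore governed by Gaussian quadrature.

**Definition 2.** Let $\xi$ be the largest zero of the Legendre polynomial of degree $m+1$. The *critical range* is $B_M=\log\{(1+\xi)/(1-\xi)\}$.

| Trials $M$ | 2, 3 | 4, 5 | 6, 7 | 8, 9 | 10, 11 |
|---|---|---|---|---|---|
| $B_M$ | 1.317 | 2.063 | 2.595 | 3.011 | 3.354 |
| $\sigma(-B_M)$ | 0.211 | 0.113 | 0.069 | 0.047 | 0.034 |

Beyond $B_M$, second derivatives must be replaced by fractional ones. For $\operatorname{Re}s>1$ and $z\ge0$, put
$$
\Phi(a,s)=\sum_{\ell=1,3,5,\dots}\{(\pi\ell+ia)^{-s}+(\pi\ell-ia)^{-s}\},\qquad
\mathcal V_z=\operatorname{span}_{\mathbb R}\{\Phi(\cdot,z+2j):1\le j\le m\}.
$$
For $z>0$, $\mathcal V_z$ is the image of the even functions in $\mathcal U$ under $(-d^2/da^2)^{z/2}$.

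**Definition 3.** Let $\mathcal Z(B)$ be the set of $z>0$ for which $\mathcal V_z$ contains a nonzero function that is nonnegative on $[-B,B]$. Set
$$
\alpha=\min\{2,\ \sup\mathcal Z(B)\},\qquad \kappa=\frac{\alpha}{\pi}\arctan\frac{\pi}{B}.
$$

Since $\Phi(\cdot,2)=\sigma'>0$, all small $z$ belong to $\mathcal Z(B)$, and so $0<\kappa<1$. For $M=2$ or $3$, the condition $z\in\mathcal Z(B)$ says that the Hurwitz zeta function $\zeta(z+2,\frac12+\frac{ia}{2\pi})$ has nonnegative real part for $|a|\le B$.

### 3.1. Asymptotic properties

All limits are taken as $\bar n=n/\log(4p)\to\infty$, so $p$ may be fixed or nearly exponential in $n$. The results are uniform in $p$, in the stated values of $K$, and over designs satisfying (C2).

**Theorem 1 (Polynomial rates).** *Assume* (C1) *and* (C2), *with known covariate distribution.*

- *If $B<B_M$ and $2\le K\le\infty$, then $\delta^*\asymp\bar n^{-1/4}$.*
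- *If $B=B_M$ and $M+2\le K\le\infty$, then $\delta^*\asymp\bar n^{-1/6}$.*

Proofs are given in the Appendix. With ten trials, for example, selection among arbitrarily many components has the same rate as with two, provided the success probabilities lie in $[0.034,0.966]$. Once the range exceeds the critical one, every polynomial rate is lost.

**Theorem 2 (Exact logarithmic exponent).** *Assume* (C1) *and* (C2), *with known covariate distribution. If $B>B_M$ and $2M\log\bar n\le K\le\infty$, then*
$$
\delta^*=(\log\bar n)^{-\kappa+o(1)}.
$$

For unrestricted $K$, the sample size needed to select effects of size $\delta$ thus jumps from order $\delta^{-4}\log(4p)$ to
$$
\exp\{\delta^{-1/\kappa+o(1)}\}\log(4p).
$$
The lower bound holds even for $p=1$. It covers MIXGL1 and MIXGL2 under any choice of tuning parameters.

The two factors in $\kappa$ have different origins. The poles of $\sigma$ allow the response curve to be extrapolated to covariate values of size about $T=(\log\bar n)^{(2/\pi)\arctan(\pi/B)}$. A curve that is flat up to $T$ has squared effect at most about $T^{-\alpha}$. The lower bound shows that the combination of these two steps is optimal.

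## 4. Application to likelihood methods

Below the threshold, a likelihood fit also selects covariates, and it does not need the covariate distribution. Let $\ell_n$ denote the conditional log-likelihood.

**Theorem 3 (Likelihood fits of any order).** *Assume* (C1), (C2) *and $B<B_M$. Let $\hat h$ be a fitted mixture that satisfies* (C1), *has any number of components, and obeys $\ell_n(\hat h)\ge\ell_n(h)-O_p(n\bar n^{-1/2})$. Its effects satisfy*
$$
c\,\delta_l^2-e_n\le\hat\delta_l^2\le C\delta_l^2+e_n\quad\text{for all }l,
$$
*where $e_n=O_p(\bar n^{-1/4})$, and $c,C>0$ depend only on $M$ and $B$.*

Retaining the covariates with $\hat\delta_l>t_n$ is therefore consistent if $\bar n^{-1/8}\ll t_n\ll\min\{\delta_l:\delta_l>0\}$. For effects bounded away from zero, this needs only $\log p=o(n)$. We do not claim that the rate $\bar n^{-1/8}$ is optimal.

Coefficient selection has no polynomial rate that is uniform in $K$, for any $B$. This follows from standard moment matching [Heinrich and Kahn (2018), Wu and Yang (2020)]. Take zero intercepts, and give slope $j\delta$ the weight $\binom{2K-1}{j}4^{1-K}$, using even $j$ in one model and odd $j$ in another. Only the first model has a zero slope. Their probabilities differ by $O(\delta^{2K-1})$, so for fixed $K$ they cannot be distinguished when $\delta=o(n^{-1/(4K-2)})$.

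## 5. Discussion

For binomial mixtures, the range of the success probabilities decides whether covariates can be selected at a polynomial rate without controlling the number of components. The obstruction to convexity does not arise for Poisson or Gaussian components, where $E(y)$ or $E(y^2)$ is convex in the linear predictor.

For presence–absence data, $M=1$, the familiar identity $\sigma(bt)+\sigma(-bt)=1$ hides a covariate exactly. However, if all linear predictors lie in a compact subset of $(-\infty,0)$, as for rare events, the first part of Theorem 1 holds by the same proof with $\varphi=\sigma$.

Our bounds concern the worst case, and address selection rather than asymptotic normality. They do not cover species archetype models, in which many responses share one component label. We have not determined the $o(1)$ term in Theorem 2, or whether the truncation at 2 in Definition 3 is ever active for $B>B_M$.

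## Appendix: Proofs

Write $\varepsilon=\bar n^{-1/2}$. Positive constants $c,C$ may depend on $M,B,c_0$ and on fixed auxiliary parameters, but not on $n,p,K$.

We use two classical results repeatedly.

- *Gauss–Legendre quadrature.* The $(m+1)$-point rule on $[0,1]$ has nodes $u_0<\dots<u_m$ and positive weights $\gamma_i$, and is exact through degree $2m+1\ge M$. Here $u_m=1-u_0=\sigma(B_M)$.
- *The two-constants theorem.* Suppose a bounded holomorphic function has boundary modulus at most $d$ on a set $E$, and at most $D$ elsewhere. Then its modulus is at most $d^{\omega}D^{1-\omega}$, where $\omega$ is the harmonic measure of $E$.

### A.1. Reduction to one covariate

Let $\mathcal G$ be the set of probability measures on $\{(a,b):|a|+|b|\le B\}$. For $G\in\mathcal G$, put
$$
\delta(G)^2=\int b^2\,dG,\qquad F_G(t)=\Big(\int f(y;a+bt)\,dG\Big)_{y=0}^M.
$$
Let $\Delta(G)$ be the distance from $F_G$ to the constant vectors in the norm $\sum_y\int_{-1}^1|\cdot|\,dt$. The first part of the next lemma uses the linear separation of convex hypotheses [cf. Goldenshluger, Juditsky and Nemirovski (2015)].

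**Lemma 1.** (a) *If $\Delta(G)\ge4\varepsilon/c_0$ whenever $G\in\mathcal G$ and $\delta(G)\ge\delta$, then $\delta^*\le\delta$ for every $K$.*

(b) *There is $c>0$ such that, if $G\in\mathcal G$ has at most $K$ atoms and $\sup_{|t|\le1}|F_G(t)-F_G(0)|\le c\varepsilon$, then $\delta^*\ge\delta(G)$.*

*Proof.* (a) We may assume $\delta\le B$. Let $d=4\varepsilon/c_0$. The functions $F_G+\text{constant}$ with $\delta(G)\ge\delta$ form a convex set at distance at least $d$ from zero. By the Hahn–Banach theorem, there are functions $|\psi_y|\le1$ with $\langle\psi,\cdot\rangle\ge d$ on this set. Necessarily $\int\psi_y=0$ for each $y$. Define
$$
T_l=\frac1n\sum_{i=1}^n\frac{\psi_{y_i}(x_{il})}{\nu_l(x_{il}\mid\mathbf x_{i,-l})}.
$$
Let $G_l\in\mathcal G$ be the law of $(\beta_{0k}+\sum_{j\ne l}x_j\beta_{kj},\ \beta_{kl})$ for a random component $k$ and random $\mathbf x$. Then $\delta(G_l)=\delta_l$ and $ET_l=\langle\psi,F_{G_l}\rangle$. This mean is zero if $\delta_l=0$, and at least $d$ if $\delta_l\ge\delta$. By Hoeffding's inequality, selecting $\{l:T_l>d/2\}$ fails with probability at most $2p\exp(-nc_0^2d^2/8)\le1/8$.

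(b) Let $\mathbb P_l$ be the law of the sample when the intercepts and the slopes of covariate $l$ follow $G$, with all other slopes zero. Let $\mathbb P_0$ have the same intercepts and no slopes. All response probabilities are bounded below, so $\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\le Cc^2\log(4p)$.

A selector $\hat S$ that succeeds in all these models has $\mathbb P_l(\hat S=\{l\})\ge3/4$ for all $l$, and $\mathbb P_0(\hat S=\{l\})\le1/(4p)$ for some $l$. For that $l$, data processing gives
$$
\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\ge\tfrac34\log(4p)-\log2\ge\tfrac14\log(4p).
$$
This is impossible for small $c$. ∎

### A.2. Proof of Theorem 1

Let $q_0(u)=(u-u_0)(u_m-u)\prod_{0<i<m}(u-u_i)^2$. It is nonnegative on $[u_0,u_m]$, and has integral zero by quadrature. By interpolation, choose $q_1$ of degree at most $m$ that equals 1 at the interior nodes and has quadrature sum zero.

By (1), there are $\varphi_\tau\in\mathcal U$, bounded uniformly for small $\tau>0$, with $\varphi_\tau''=\sigma'\cdot(q_0+\tau q_1)(\sigma)$. The zeros of $q_0$ at the two extreme nodes are simple, and $q_1>1/2$ near its other zeros. Hence, for small $\tau$,
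$$
\varphi_\tau''(\eta)\ge c\tau\quad(|\eta|\le B_M-C\tau),\qquad
\varphi_\tau''(\eta)\ge-C\tau\quad(|\eta|\le B_M).
$$
Fix a smooth probability density $\chi$ supported in $[-\frac12,\frac12]$. Integration by parts gives
$$
C\Delta(G)\ge\iint\chi''(t)\varphi_\tau(a+bt)\,dG\,dt=\iint\chi(t)\,b^2\varphi_\tau''(a+bt)\,dG\,dt.\tag{2}
$$

If $B<B_M$, a small fixed $\tau$ gives $\Delta(G)\ge c\,\delta(G)^2$.

If $B=B_M$, then $|a+bt|\le B_M-|b|/2$ on the support of $\chi$. Considering $|b|\ge2C\tau$ and $|b|<2C\tau$ separately shows that $b^2\varphi_\tau''(a+bt)\ge c\tau b^2-C'\tau^3$. Taking $\tau$ to be a small multiple of $\delta(G)$ gives $\Delta(G)\ge c\,\delta(G)^3$. Both upper bounds now follow from Lemma 1(a).

For the first lower bound, put equal masses at $(0,\pm\delta)$. Then $F_G(t)-F_G(0)=O(\delta^2)$.

For the second, let $\eta_i=\sigma^{-1}(u_i)$, and put masses proportional to $\gamma_i/\sigma'(\eta_i)$ at the $2m+2$ points $((1-\delta/B_M)\eta_i,\ \pm\delta)$. The odd Taylor terms of $F_G$ vanish. By (1), $\sum_i\gamma_i\varphi''(\eta_i)/\sigma'(\eta_i)=0$ for all $\varphi\in\mathcal U$, so $F_G(t)-F_G(0)=O(\delta^3)$. In both cases, apply Lemma 1(b). ∎

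### A.3. Signs of fractional derivatives

We need three facts about $\Phi$.

**(F1)** Expanding $1/\sinh$ in exponentials gives
$$
\Gamma(s)\Phi(a,s)=\int_0^\infty\frac{\xi^{s-1}\cos(a\xi)}{\sinh(\pi\xi)}\,d\xi.
$$
The partial fraction expansion of $\sigma$ gives $\sigma'=\Phi(\cdot,2)$. Thus $\mathcal V_0$ is spanned by $\sigma',\sigma''',\dots,\sigma^{(2m-1)}$, and together with the constants it spans the even part of $\mathcal U$. For even $r$, $\mathcal V_r=\{\varphi^{(r)}:\varphi\in\mathcal V_0\}$.

**(F2)** For $\operatorname{Re}z\ge0$, the functions $\Phi(\cdot,z+2j)$ are linearly independent on every interval. Indeed, they are holomorphic for $|\operatorname{Im}a|<\pi$, and grow at different rates as $a\to i\pi$.

**(F3)** If $g\in\mathcal V_z$ and $k$ is an integer with $0\le2k<z$, then $\int_{\mathbb R}a^{2k}g(a)\,da=0$. The series can be integrated termwise, and each term integrates to zero by closing the contour.

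**Lemma 2.** *If $A>B_M$, then $\mathcal Z(A)$ contains no even integer.*

*Proof.* Let $r=2k+2$, $v=\tanh(a/2)$ and $s=v^2$. By (F1), the elements of $\mathcal V_r$ are $(1-s)H(s)$, where $H$ ranges over an $m$-dimensional space of polynomials of degree at most $m+k$. By (F3),
$$
\int_0^1H(v^2)\,S(a^2)\,dv=0\quad\text{for every polynomial }S\text{ of degree at most }k.\tag{3}
$$

Suppose some nonzero $H$ is nonnegative on $J=[0,\tanh^2(A/2)]$. Choose one with the most zeros in $J$, counted with multiplicity. It has at least $m-1$. Otherwise, some $\tilde H$ in the space, not proportional to $H$, shares these zeros, and $\{\max_J(\tilde H/H)\}H-\tilde H$ is nonnegative on $J$ with more zeros. So $H$ has at most $k+1$ zeros outside $J$.

Let $s_0<\dots<s_d$ be the sign changes of $H$ in $(0,1)$, and let $a_0<\dots<a_d$ be the corresponding values of $a$. None is interior to $J$, so $d\le k+1$. Also (3) forces $d\ge k$. Write
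$$
H(s)=H_0(s)\prod_{i=1}^d(s_i-s).
$$
Then $\deg H_0\le m$, and $(s_0-s)H_0(s)\ge0$ on $[0,1]$.

The polynomial $H_0(v^2)$ is nonnegative near all $m+1$ Gauss nodes in $[-1,1]$. Its degree is at most $2m$, so it cannot vanish at all of them. Quadrature therefore gives $\int_0^1H_0(v^2)\,dv>0$. If $d=0$, this contradicts (3).

If $d\ge1$, take $S(a^2)=\prod_{i=2}^d(a_i^2-a^2)$, of degree $d-1\le k$. Then $HS=H_0W$, where
$$
W=(s_1-s)\prod_{i=2}^d(s_i-s)(a_i^2-a^2).
$$
As a function of $s$, $W$ is positive and decreasing before $s_1$, and nonpositive afterwards. Hence $H_0W\ge W(s_0)H_0$ on $[0,1)$, with $W(s_0)>0$. Integration again contradicts (3). ∎

The next lemma removes the zeros of a nonnegative function by a small change of order.

**Lemma 3.** *Suppose $z>0$ is not an even integer, and $0\ne g\in\mathcal V_z$ is nonnegative on $[-B,B]$. There are $z'>z$ arbitrarily close to $z$, and $\tilde g\in\mathcal V_{z'}$, such that $g+\tilde g>0$ on $[-B,B]$.*

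*Proof.* Write $g=\sum_jc_j\Phi(\cdot,z+2j)$. It is even and holomorphic for $|\operatorname{Im}a|<\pi$, so $g(a)=H(\cosh a)$ with $H$ holomorphic on $\mathbb C\setminus(-\infty,-1]$. The series shows that $H(w)\to0$ at infinity, and that $H(w)=O(|w+1|^{-z/2-m})$ near $-1$. The jump across the cut telescopes:
$$
g(t+i\pi)-g(t-i\pi)=-2i\sin(\pi z/2)\sum_{j=1}^m(-1)^jc_jt^{-z-2j},\qquad t>0.
$$
The sum is not identically zero and changes sign at most $m-1$ times. Let $S$ be a real polynomial of degree at most $m-1$ with the same sign changes at $w=-\cosh t$.

Put $k=m+\lfloor z/2\rfloor$. Suppose $H$ has $k+m$ zeros $w_i\in[1,\infty)$, counted with multiplicity. Then
$$
H(w)(w+1)^kS(w)\Big/\prod_i(w-w_i)
$$
is holomorphic off the cut, is $o(1/|w|)$ at infinity, and is $O(|w+1|^{c-1})$ near $-1$. By Cauchy's theorem, its jump integrates to zero. But that jump is $i$ times a nonzero function of one sign. So $H$ has at most $2m-1+\lfloor z/2\rfloor$ zeros in $[1,\infty)$.

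By (F3), $g$ changes sign at least $\lfloor z/2\rfloor+1$ times on $(0,\infty)$, and hence at least $\lfloor z/2\rfloor$ times on $(B,\infty)$. This leaves at most $2m-1$ zeros of $H$ in $[1,\cosh B]$. Interior zeros have even multiplicity, so $g$ has at most $m$ distinct zeros $a_1,\dots,a_d$ in $[0,B]$. If there are none, take $\tilde g=0$.

Otherwise, consider $\det\{\Phi(a_\nu,z'+2j)\}_{\nu,j\le d}$, which is holomorphic for $\operatorname{Re}z'>0$. Multiply row $\nu$ by $(\pi+ia_\nu)^{z'}$, and let $z'=(1+i)x$ with $x\to\infty$. The entries converge to $(\pi+ia_\nu)^{-2j}$, doubled if $a_\nu=0$. The limit is a nonsingular matrix of Vandermonde type, so the determinant is not identically zero.

Thus, for real $z'>z$ arbitrarily close to $z$, some element of $\mathcal V_{z'}$ equals 1 at every $a_\nu$. A small positive multiple of it serves as $\tilde g$. ∎

### A.4. Upper bound in Theorem 2

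Fix $z\in\mathcal Z(B)$ and $0<\theta<\arctan(\pi/B)$. Suppose $\Delta(G)<4\varepsilon/c_0$. For fixed $\varphi\in\mathcal V_0$, let
$$
F(t)=\int\{\varphi(a+bt)-\varphi(a)\}\,dG.
$$
Since $F$ is Lipschitz and $F(0)=0$, we have $|F|\le C\varepsilon^{1/2}$ on $[-1,1]$.

If $|\arg t|\le\theta$, the points $a+bt$ stay a fixed distance from the poles $\pm i\pi,\pm3i\pi,\dots$ of $\sigma$. So $F$ is holomorphic and uniformly bounded in this sector. The map $t\mapsto(t^{\pi/\theta}-1)^{1/2}$ sends the sector, slit along $(0,1]$, onto the right half-plane. It shows that the harmonic measure of the slit at $t>1$ is at least $ct^{-\pi/(2\theta)}$. The same argument applies to $F(-t)$.

Put $\Lambda=\log\bar n$ and $T=(\Lambda/\log^2\Lambda)^{2\theta/\pi}$. The two-constants theorem gives
$$
|F(t)|\le Ce^{-c\log^2\Lambda}\qquad(-T\le t\le T).\tag{4}
$$

Choose an integer $k>z/2$, and let $D(t)=\sum_{\nu=-k}^k(-1)^\nu\binom{2k}{k+\nu}F(\nu t)$. This central difference, with step $bt$, multiplies $\cos(a\xi)$ by $\{2\sin(bt\xi/2)\}^{2k}$. For $\varphi=\Phi(\cdot,2j)$, (F1) therefore yields
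$$
\int_0^\infty D(t)\,t^{-1-z}\,dt=C_{j,k,z}\int|b|^z\Phi(a,z+2j)\,dG,\qquad C_{j,k,z}>0.
$$
We have $|D(t)|\le C\min(t^{2k},1)$. For $t\le T/k$, (4) also makes $D(t)$ smaller than any fixed power of $1/T$. The left side is thus $O(T^{-z})$, and so
$$
\Big|\int|b|^zg(a)\,dG\Big|\le CT^{-z}\quad\text{for each fixed }g\in\mathcal V_z.
$$
This estimate holds equally with any $z'>0$ in place of $z$.

By Lemma 2, $z$ is not an even integer. Take $g$, $z'$ and $\tilde g$ from Lemma 3. On the support of $G$,
$$
c|b|^{z'}\le B^{z'-z}|b|^zg(a)+|b|^{z'}\tilde g(a),
$$
so $\int|b|^{z'}dG\le CT^{-z}$. If $z<2$, choose $z'<2$ to obtain $\delta(G)^2\le CT^{-z}$. If $z>2$, Hölder's inequality gives $\delta(G)^2\le CT^{-2z/z'}$.

Apply Lemma 1(a). Letting $z'\downarrow z$, $\min(z,2)\to\alpha$ and $\theta\uparrow\arctan(\pi/B)$ gives $\delta^*\le\Lambda^{-\kappa+o(1)}$. ∎

### A.5. A Harnack inequality

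Fix $0<A<A'<3A$, and define the truncated sectors
$$
\mathcal W(A,b_0)=\{b/(\pi+ia):|a|<A,\ 0<b<b_0\}.
$$
Let $P=(P_1,\dots,P_m)$ be holomorphic on $\mathcal W(A',b_0)$ and real on the real axis. Put
$$
N(b)=\max_j\sup_{\mathcal W(A,b)}|P_j|,\qquad
Q(a,b)=\sum_{j=1}^m\ \sum_{\ell=1,3,\dots}\ \sum_\pm(\pi\ell\pm ia)^{-2j}P_j\Big(\frac b{\pi\ell\pm ia}\Big).
$$
We write $P\in\mathcal P(b_0)$ if $N(b)<\infty$ for $b<b_0$, and $Q\ge0$ on $(-A',A')\times(0,b_0)$. Note that a term $w^z$ in $P_j$ contributes $b^z\Phi(a,z+2j)$ to $Q$. Our aim is to show that positivity of $Q$ limits the growth of $N$.

**Lemma 4.** *For each compact $E\subset\mathcal W(A',3)$, there is $C_E$ such that $\sup_E|P|\le C_EN(1)$ for all $P\in\mathcal P(3)$. Consequently, for some integer $L$ depending only on $m,A,A'$,*
$$
N(2b)\le2^LN(b)\qquad(P\in\mathcal P(b_0),\ 3b\le b_0).\tag{5}
$$

*Proof.* Otherwise, there is a sequence with $\sup_E|P|=1$ and $N(1)\to0$. Let $Q_1$ be the part of $Q$ with $\ell=1$. For $|a|<A'$ and $b<3$, the other terms evaluate $P$ inside $\mathcal W(A,1)$, and so they sum to $O(N(1))$. Hence $Q_1\ge-o(1)$ uniformly on this region. Also $Q_1\to0$ uniformly for $|a|<A$, $b<1$.

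Use the coordinate $u=(\pi+ia)/b$, which ranges over a convex open set $\Omega$. Then
$$
Q_1=\sum_{j=1}^m\Big(\frac{u+\bar u}2\Big)^{2j}\{g_j(u)+\overline{g_j(u)}\},\qquad g_j(u)=(\pi u)^{-2j}P_j(1/u).
$$
Thus $(\partial_u\partial_{\bar u})^{2m+1}Q_1=0$, that is, $Q_1$ is polyharmonic. By Pizzetti's formula, its mean over a disc in $\Omega$ with fixed center is a polynomial of degree at most $2m$ in the squared radius.

If $Q_1\to0$ in $L^1$ near the center, these polynomials tend to zero. Because $Q_1\ge-o(1)$, it follows that $Q_1\to0$ in $L^1$ on every closed disc in $\Omega$ with that center. Chains of discs give local $L^1$ convergence throughout $\Omega$. By interior elliptic estimates, all derivatives of $Q_1$ tend to zero locally uniformly.

Now
$$
\partial_u^{2m+1}\partial_{\bar u}^{2m}Q_1=4^{-m}(2m)!\,g_m^{(2m+1)}.
$$
Since $g_m\to0$ on an open subset of $\Omega$, we get $g_m\to0$ locally uniformly on $\Omega$. Remove its term and repeat the argument for $g_{m-1},\dots,g_1$. This contradicts $\sup_E|P|=1$.

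For (5), take $E=\{b/(\pi+ia):|a|\le A,\ 1\le b\le2\}$ and rescale. ∎

**Lemma 5.** *Let $z>0$ with $z\notin\mathcal Z(A)$. If $P\in\mathcal P(\infty)$ and $N(b)\le Cb^z$ for all $b>0$, then $P=0$.*

*Proof.* The functions $p_j(x)=e^{-zx}P_j(e^x)$ are bounded and holomorphic for $|\operatorname{Im}x|<\arctan(A/\pi)$. For $|a|<A$, the function
$$
q_a(x)=e^{-zx}Q(a,e^x)=\sum_j\ \sum_{v=\pi\ell\pm ia}v^{-z-2j}p_j(x-\log v)
$$
is bounded and nonnegative on $\mathbb R$. Take Fourier transforms, tested against smooth functions of compact support. Shifting contours gives
$$
\hat q_a(y)=\sum_j\Phi(a,z+2j+iy)\,\hat p_j(y).\tag{6}
$$
The summation is justified because the series for $\Phi$ converges locally uniformly with all its $y$-derivatives.

Since $z\notin\mathcal Z(A)$, the vectors $(\Phi(a,z+2j))_{j\le m}$, $|a|<A$, lie in no closed half-space bounded by a hyperplane through the origin. They therefore generate $\mathbb R^m$ as a convex cone. So any $a_1\in(-A,A)$ belongs to a finite set $\{a_\nu\}$ whose vectors span $\mathbb R^m$ and sum to zero with weights $\mu_\nu>0$.

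By the spanning property, these weights extend to smooth functions $\mu_\nu(y)$ near $y=0$, with $\sum_\nu\mu_\nu(y)\Phi(a_\nu,z+2j+iy)=0$ for all $j$. By (6), $\sum_\nu\mu_\nu(y)\hat q_{a_\nu}(y)=0$ near zero.

Let $q=\sum_\nu\mu_\nu(0)q_{a_\nu}$. Choose a nonzero Schwartz function $k\ge0$ whose Fourier transform is supported near zero. Since $\mu_\nu(y)-\mu_\nu(0)$ is $y$ times a smooth function, there are Schwartz functions $k_\nu$ with
$$
q*k=\Big(\sum_\nu q_{a_\nu}*k_\nu\Big)'.
$$
The left side is nonnegative and has a bounded primitive. Hence $q$ is integrable, and so is each $q_{a_\nu}$. The displayed primitive then tends to zero at both ends, which gives $\int q=0$. Thus $q_{a_1}=0$.

As $a_1$ was arbitrary, the left side of (6) vanishes for all $|a|<A$. By (F2), near any $y$ we can choose $m$ values of $a$ for which (6) is an invertible system. Hence every $\hat p_j$ vanishes. ∎

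The next step is a three-scale compactness argument, of a kind familiar in elliptic theory [cf. Simon (1983)].

**Lemma 6.** *Suppose $z_0>0$ and $\mathcal Z(A)\cap[z_0,\infty)=\varnothing$. There is $c>0$ such that*
$$
N(b)\ge c\,b^{z_0}N(1/3)\qquad(P\in\mathcal P(1),\ 0<b\le1/3).
$$

*Proof.* We may assume $P\ne0$ and $L\ge z_0$. Write $N_z(b)=b^{-z}N(b)$. We claim that there is an integer $k$, independent of $P$, such that
$$
N_z(b)\le\tfrac12\max\{N_z(2^{-k}b),\ N_z(2^kb)\}\qquad(z_0\le z\le L,\ 2^kb\le1/3).\tag{7}
$$

Suppose that (7) has a counterexample for every $k$. Let $i_k$ maximize $N_z(2^ib)$ over integers $|i|\le k$. By (5), neighboring values differ by a factor of at most $2^L$. If $k-|i_k|$ is bounded along a subsequence, the failure of (7) shows that the maximum is at most $CN_z(b)$, and we replace $i_k$ by zero.

In either case, rescale $2^{i_k}b$ to 1 and normalize $N(1)=1$. Along a subsequence, $z$ converges, and $N(b)\le Cb^z$ on intervals that exhaust $(0,\infty)$. Lemma 4 and Montel's theorem give a locally uniform limit with $N(b)\le Cb^z$ for all $b$. By dominated convergence in $\ell$, the limit belongs to $\mathcal P(\infty)$.

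For a small fixed $b_1$, we eventually have $N(b_1)<1/2$ along the sequence. The supremum $N(1)=1$ is therefore attained in a fixed compact set, and the limit is nonzero. This contradicts Lemma 5 and proves (7).

Now put $b_i=2^{-ik}/3$ and $d_i=\log_2\{N(b_i)/N(b_{i+1})\}$, so that $d_i\le Lk$. If $i\ge1$ and $d_i\ge z_0k$, then (7) with $b=b_i$ and $z=d_i/k$ gives $d_{i-1}\ge d_i+1$. Iterating shows that $d_i<z_0k$ whenever $i>Lk$. Summing the $d_i$ proves the lemma. ∎

### A.6. Lower bound in Theorem 2

We use the duality between moment matching and approximation [cf. Lepski, Nemirovski and Spokoiny (1999)].

*Step 1: choice of sector.* Fix $z_0>\alpha$. We show that, if $A<A'<B$ and $A$ is close enough to $B$, then
$$
P\in\mathcal P(1)\text{ and }Q(a,b)\ge b^2\quad\Longrightarrow\quad N(b)\ge cb^{z_0}\quad(0<b\le1/3).\tag{8}
$$
We always have $N(b)\ge cQ(0,b)\ge cb^2$, which proves (8) if $\alpha=2$.

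Suppose $\alpha<2$. Applying (5) to $P_j(w)=c_jw^z$, with $(A,A')=(B/4,B/2)$, shows that $\mathcal Z(B/2)$ is bounded. If $\mathcal Z(A)$ met $[z_0,\infty)$ along a sequence $A\uparrow B$, we could normalize the coefficients and pass to a limit. By (F2), $\mathcal Z(B)$ would then meet $[z_0,\infty)$, contrary to $z_0>\alpha$. Hence Lemma 6 applies for $A$ near $B$, and (8) follows.

Fix such $A,A'$ with $A>\max(B_M,B/3)$, and put $\theta=\arctan(\pi/A)$.

*Step 2: duality.* For an integer $R\ge1$, let $v_R$ be the maximum of $\int b^2dG$ over probability measures on $[-A',A']\times[0,1]$ satisfying
$$
\int b^r\Phi(a,r+2j)\,dG=0\qquad(r=2,4,\dots,2R;\ 1\le j\le m).\tag{9}
$$
As $G$ ranges over all probability measures on the rectangle, these $mR$ integrals, together with $\int b^2dG$, fill a compact convex set. For any $v>v_R$, this set can be strictly separated from the ray $\{0\}\times[v,\infty)$. It contains the origin, so the separating functional has a positive last coefficient. This gives real numbers $c_{rj}$ with
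$$
\sum_{r,j}c_{rj}\,b^r\Phi(a,r+2j)\ge b^2-v
$$
on the rectangle.

Set $P_j(w)=\sum_rc_{rj}w^r$, and add the constant $v/\sigma'(B)$ to $P_1$. Since $\Phi(a,2)=\sigma'(a)\ge\sigma'(B)$, we obtain even real polynomials of degree at most $2R$ with
$$
Q(a,b)\ge b^2,\qquad |P(0)|=v/\sigma'(B).
$$

*Step 3: polynomials near a corner.* Let $r_0=1/(3\sqrt{\pi^2+A^2})$ and $\rho=r_0R^{-2\theta/\pi}$. This is the scale in Szegő's (1925) inequality for polynomials at a corner. We claim that
$$
\sup_{|w|\le\rho}|P(w)|\le CN(\rho),\tag{10}
$$
with $C$ independent of $R$ and $v$.

By (5) and evenness, $|P(w)|\le CN(\rho)(1+|w|/\rho)^L$ whenever $|w|\le r_0$ and $w$ or $-w$ has argument at most $\pi/2-\theta$ in absolute value. By symmetry, it remains to treat the sector
$$
\Sigma=\{w:|w|<r_0,\ |\arg w-\pi/2|<\theta\}.
$$
On its straight sides, $P_j(w)/(1-iw/\rho)^L$ has modulus at most $CN(\rho)$.

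Bernstein's growth inequality bounds a polynomial of degree $d$ on $|w|=r_0$ by $(1+\sqrt2)^d$ times its maximum modulus on $[-r_0,r_0]$. So the same quotient is at most $Ce^{CR}N(\rho)$ on the arc of $\Sigma$. Mapping $\Sigma$ onto a half-disc shows that the harmonic measure of the arc is at most $C(|w|/r_0)^{\pi/(2\theta)}$. This is at most $C/R$ when $|w|\le\rho$, and the two-constants theorem proves (10).

*Step 4: the value at the corner.* We next show that $|P(0)|\ge cN(\rho)$, uniformly in $R$ and $v$. Otherwise, by (10), a sequence of the functions $P(\rho w)/N(\rho)$ converges locally uniformly on the unit disc to a limit vanishing at zero. The limit is nonzero, because each function has $N(1)=1$ and $\mathcal W(A,1)\subset\{|w|\le1/\pi\}$.

This limit is even and real, and its associated $Q$ is nonnegative. Let $r\ge2$ be its lowest Taylor degree. Then $\lim_{b\downarrow0}b^{-r}Q(a,b)$ is an element of $\mathcal V_r$ that is nonnegative on $[-A,A]$, and it is nonzero by (F2). Since $r$ is even, this contradicts Lemma 2.

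Combining this bound with (8), and letting $v\downarrow v_R$, gives
$$
v_R\ge c\rho^{z_0}\ge c'R^{-2\theta z_0/\pi}.
$$

*Step 5: the mixture.* By Carathéodory's theorem, $v_R$ is attained by a measure with at most $mR+2$ atoms. Let $\lambda=\min(1,B-A')$, and split each atom $(a,b)$ equally among the four points $(\pm a,\pm\lambda b)$. The resulting $G$ belongs to $\mathcal G$, and $\delta(G)^2=\lambda^2v_R$.

By symmetry in $b$, all odd derivatives of $F_G$ vanish at zero. By symmetry in $a$, (F1) and (9), so do those of orders $2,4,\dots,2R$. Moreover, $F_G$ is holomorphic and uniformly bounded for $|t|\le2$, because $\sigma$ is bounded for $|\operatorname{Im}\eta|\le2$. Schwarz's lemma gives
$$
\sup_{|t|\le1}|F_G(t)-F_G(0)|\le C4^{-R}.
$$

Take $R=\lceil\frac12\log\bar n\rceil$. The last bound is then $o(\varepsilon)$, and for large $\bar n$ the mixture has at most $4(mR+2)\le2M\log\bar n$ components. Lemma 1(b) gives $\delta^*\ge c(\log\bar n)^{-\theta z_0/\pi}$. Letting $z_0\downarrow\alpha$ and $A\uparrow B$ completes the proof. ∎

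### A.7. Proof of Theorem 3

The linear predictors satisfying (C1) form an $\ell_1$ ball, so their Rademacher complexity is at most $C\varepsilon$. The maps $\eta\mapsto f(y;\eta)$ are Lipschitz, and taking convex hulls does not increase Rademacher complexity. All mixture probabilities are bounded below, so the logarithm is Lipschitz on their range.

Symmetrization and two applications of the contraction inequality therefore give
$$
E\sup_{h'}\Big[n^{-1}\{\ell_n(h')-\ell_n(h)\}-E\log(h'/h)\Big]\le C\varepsilon,
$$
where the supremum is over all mixtures satisfying (C1). The supremum is nonnegative, and hence is $O_p(\varepsilon)$. By the assumption on $\hat h$, the Kullback–Leibler divergence from $h$ to $\hat h$ is $O_p(\varepsilon)$. Pinsker's inequality yields
$$
E_{\mathbf x}\sum_y|\hat h(y\mid\mathbf x)-h(y\mid\mathbf x)|=O_p(\varepsilon^{1/2}).
$$

Fix a small $\tau$, and let $J_l(h)$ be the double integral in (2) with $G=G_l$. Since $B<B_M$, its second expression gives $c\delta_l^2\le J_l(h)\le C\delta_l^2$, and likewise for $\hat h$. By its first expression and (C2), $|J_l(\hat h)-J_l(h)|$ is at most a constant times the last displayed distance, for every $l$. The theorem follows. ∎
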